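# Exact Tail Bounds for the Agnostic PAC Model: The Costs of Confidence and Dimension Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the minimax probability that the excess risk reaches $\varepsilon$ in agnostic PAC classification with the probability of misjudging the sign of a single coin of bias $\varepsilon$. For every class of VC dimension $d$ and every sample size, the ratio of these probabilities is shown to be at most $C^d$. The least possible ratio is attained by voting on $d$ points. For large samples it equals $K(\varepsilon)^d/\sqrt d$ up to universal constant factors, with an explicit $K(\varepsilon)>1$. Thus, for large $d$, the sample complexity of every class is that of the coin plus $\Theta(d/\varepsilon^2)$, uniformly in the confidence parameter $\delta$. This additivity fails for proper learning algorithms: at high confidence, their worst-case second term is larger by a factor of order $\ln(d^{-1}\ln(1/\delta))$. We also find the exact asymptotic lower bound on the sample complexity jointly in $d$ and $\ln(1/\delta)$, and show that it has a phase transition.

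## 1. Introduction

In the agnostic Probably Approximately Correct (PAC) model, accuracy $\varepsilon$ with confidence $1-\delta$ requires a sample of size of order $(d+\ln(1/\delta))/\varepsilon^2$, where $d$ is the VC dimension. At this precision, the sum $d+\ln(1/\delta)$ cannot be distinguished from $\max(d,\ln(1/\delta))$ or from $(\sqrt d+\sqrt{\ln(1/\delta)})^2$. We ask whether the two costs really add.

Let $\mathcal X$ be a finite set, let $\mathcal Y=\{-1,1\}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have VC dimension $d\ge1$. For a random pair $(X,Y)$ with distribution $D$, the *excess risk* of $g\colon\mathcal X\to\mathcal Y$ is
$$\Delta(g,D):=\mathsf P(g(X)\ne Y)-\min_{h\in\mathcal H}\mathsf P(h(X)\ne Y).$$
A *learning algorithm* $L$, possibly randomized, maps $m$ independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)$ to a function in $\mathcal Y^{\mathcal X}$. It is *proper* if its values lie in $\mathcal H$. The minimax tail probability and the sample complexity are
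$$T_{\mathcal H}(m,\varepsilon):=\inf_L\sup_D\mathsf P\big(\Delta(L(Z_1,\dots,Z_m),D)\ge\varepsilon\big),\qquad m_{\mathcal H}(\varepsilon,\delta):=\min\{m:T_{\mathcal H}(m,\varepsilon)\le\delta\}.$$
The superscript "pr" restricts the infimum to proper algorithms. For the class of all functions on $d$ points we write $T_d$ and $m_d$.

Following Kontorovich and Pinelis [10], put
$$\operatorname{bayes}(k,b):=\mathsf P(V_k^b<0)+\tfrac12\mathsf P(V_k^b=0),$$
where $V_k^b$ is a sum of $k$ independent signs with mean $b\in[0,1]$. This is the least error probability in deciding whether the mean is $b$ or $-b$. Every class contains this testing problem, so that
$$T_{\mathcal H}(m,\varepsilon)\ge T_1(m,\varepsilon)=\operatorname{bayes}(m,\varepsilon).$$
Hence $m_1(\varepsilon,\delta)$, which is asymptotic to $2\ln(1/\delta)/\varepsilon^2$ as $\varepsilon,\delta\to0$, is the cost of confidence alone. Our question concerns the difference $m_{\mathcal H}-m_1$.

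The sharpest general upper bound at high confidence that we know of follows from Talagrand's inequality for uniform deviations [13, Theorem 1.1] and Haussler's packing bound [8].

**Theorem A.** *There is a universal constant $C$ such that, if $m\varepsilon^2\ge d$, every empirical risk minimizer has excess risk at least $\varepsilon$ with probability at most $(Cm\varepsilon^2/d)^d e^{-m\varepsilon^2/2}$.*

This gives
$$\varepsilon^2m_{\mathcal H}\le2\ln(1/\delta)+O\big(d\ln(2+d^{-1}\ln(1/\delta))\big),$$
in which the cost of the dimension grows with the confidence. The classical lower bounds [1, Chapter 5] treat $d$ and $\delta$ by separate constructions, and so yield only the maximum of the two costs. For the expected excess risk, the exact lower bound was found in [10]. Let $\Phi$ be the standard normal distribution function.

**Theorem B** ([10]). *As $m/d\to\infty$, the least minimax expected excess risk among classes of VC dimension $d$ is asymptotic to $c_\infty\sqrt{d/m}$, where $c_\infty=\max_{z>0}z\Phi(-z)=0.16997\ldots$. Also, $T_d(m,\varepsilon)\ge1/64$ if $m/d\ge12.8$ and $m\varepsilon^2\le d/41.3$.*

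Later work has refined the model in other directions. The dependence on the error of the best hypothesis was studied by Hanneke, Larsen and Zhivotovskiy [7], who found a gap between proper and improper algorithms when that error is small. It was settled by Mathiasen, Qian and Zhivotovskiy [11]. These results hold up to constant factors in the excess risk, and hence do not determine $m_{\mathcal H}-m_1$. Hendel and Feder [9] obtain error exponents for a fixed distribution under stability assumptions.

The results are stated in Section 2 and proved in Section 3. Technical lemmas are placed in Appendices A and B. Table 1 lists the symbols used throughout.

| symbol | description | introduced in |
|---|---|---|
| $T_{\mathcal H},\ T_d$ | minimax tail probabilities | Section 1 |
| $m_{\mathcal H},\ m_d$ | sample complexities | Section 1 |
| $\operatorname{bayes}(k,b)$ | testing error for one coin | Section 1 |
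| $s,\ t$ | $\sqrt{1-\varepsilon^2}$ and $\varepsilon\sqrt m$ | Section 2 |
| $q,\ F_\varepsilon,\ K(\varepsilon)$ | quantities defining the exact base | (2.4) |
| $J,\ G,\ \Psi,\ \kappa$ | their counterparts as $\varepsilon\to0$ | (2.6) |

*Table 1. Notation.*

## 2. Results: statements and discussion

Throughout, $0<\varepsilon\le1/2$, $s:=\sqrt{1-\varepsilon^2}$ and $t:=\varepsilon\sqrt m$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences. A hypothesis such as $t^2\ge Cd$ refers to a sufficiently large $C$. The symbol $\asymp$ means equality up to universal constant factors. By Lemma A.1,
$$\operatorname{bayes}(m,\varepsilon)\asymp s^m/(1+t).\tag{2.1}$$

We begin with the algorithm. Fix a linear order on $\mathcal X$ and let $k:=C_1d$, where $C_1$ is a large universal integer. Let $\mathcal G$ consist of the functions that equal some $h_1\in\mathcal H$ on a union of at most $k+1$ intervals and some $h_2\in\mathcal H$ elsewhere. Write
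$$M(g):=\#\{i:g(X_i)\ne Y_i\},\qquad \operatorname{agr}(g,h):=\#\{i:g(X_i)=h(X_i)\}.$$
Let $\hat g$ be any minimizer over $g\in\mathcal G$ of
$$\max_{h\in\mathcal H}\Big[M(g)-M(h)-\frac\varepsilon4\operatorname{agr}(g,h)\Big].\tag{2.2}$$

**Theorem 2.1.** *For every class $\mathcal H$ of VC dimension $d$, every $D$ and every $m$,*
$$\mathsf P(\Delta(\hat g,D)\ge\varepsilon)\le C^d\operatorname{bayes}(m,\varepsilon).$$

Compared with Theorem A, the factor $(m\varepsilon^2/d)^d$ has disappeared, and the exponent is exact for every $\varepsilon$. For fixed $d$, the theorem determines the minimax tail of every class up to a constant factor.

The reason for the last term in (2.2) is that a bad classifier is hardest to reject when it is nearly opposite to the best hypothesis. That term steers the output away from such classifiers. Using two hypotheses to gain from their disagreement is an idea from Audibert's star algorithm [2] and from the work of Bousquet and Zhivotovskiy [4] on abstention. Here the gain appears in the large deviation exponent.

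Next we turn to the exact lower bound. By *voting* we mean predicting at each point the majority label observed there, with ties resolved by independent fair coins. The Bayes argument of [10] extends from expectations to tails.

**Proposition 2.2.** *If $\mathcal H$ shatters $d$ points, then $T_{\mathcal H}\ge T_d$. Voting attains $T_d(m,\varepsilon)$ for all $m$ and $\varepsilon$, and*
$$T_d(m,\varepsilon)=\sup_{p,b}\mathsf P\Big(\sum_{x=1}^dp_xb_x\eta_x\ge\varepsilon\Big).\tag{2.3}$$
*Here $p$ is a probability vector, $b\in[0,1]^d$, and $(N_x)$ is multinomial with parameters $m,p$. Given $(N_x)$, the $\eta_x$ are independent Bernoulli variables with means $\operatorname{bayes}(N_x,b_x)$.*

To evaluate (2.3), let $q(u,b):=\mathsf E\operatorname{bayes}(N,b)$ with $N$ Poisson of mean $u$, and put
$$F_\varepsilon(u,b):=e^{-u(1/s-1)}\big[1+(e^{ub\varepsilon/s}-1)q(u,b)\big],\qquad K(\varepsilon):=\max_{u\ge0,\ 0\le b\le1}F_\varepsilon(u,b).\tag{2.4}$$
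By Lemma A.3, $1.001\le K(\varepsilon)\le3/2$.

**Theorem 2.3.** *For all odd $m$ and all $d$, one has $T_d(m,\varepsilon)\le K(\varepsilon)^d(1-\varepsilon^2)^{m/2}$. For all $m$ with $t^2\ge Cd$,*
$$c\,e^{-Cd^2/t^2}\,\frac{K(\varepsilon)^d}{\sqrt d}\ \le\ \frac{T_d(m,\varepsilon)}{\operatorname{bayes}(m,\varepsilon)}\ \le\ C\,\frac{K(\varepsilon)^d}{\sqrt d}.\tag{2.5}$$
*In particular, the ratio is $\asymp K(\varepsilon)^d/\sqrt d$ if $t^2\ge Cd^2$.*

The asymptotic bound in Theorem B is attained with a uniform marginal. In contrast, the lower bound in (2.5) comes from one heavy point and $d-1$ light ones.

The algorithm in Theorem 2.1 is improper, and necessarily so.

**Theorem 2.4.** *(i) Every empirical risk minimizer has excess risk at least $\varepsilon$ with probability at most $(2+t^2/d)^{Cd}\operatorname{bayes}(m,\varepsilon)$.*

*(ii) If $d\ge3$, $t^2\ge Cd$ and $|\mathcal X|\ge m$, then some class $\mathcal H$ of VC dimension $d$, depending only on $\mathcal X$ and $d$, satisfies*
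$$T^{\rm pr}_{\mathcal H}(m,\varepsilon)\ge(t^2/d)^{cd}\operatorname{bayes}(m,\varepsilon).$$

These results answer the question of the Introduction.

**Corollary 2.5.** *Let $\varepsilon\le1/8$ and $0<\delta<1/8$.*

*(i) For every class of VC dimension $d$,*
$$\frac{cd-C}{\varepsilon^2}\le m_{\mathcal H}(\varepsilon,\delta)-m_1(\varepsilon,\delta)\le\frac{Cd}{\varepsilon^2}.$$

*(ii) If $\ln(1/\delta)\ge Cd^2$, the least value of this difference is*
$$m_d-m_1=\frac{d\ln K(\varepsilon)-\frac12\ln d+O(1)}{\ln(1/s)}.$$

*(iii) If $d\ge3$ and $\ln(1/\delta)\ge Cd$, then, with the supremum over all finite $\mathcal X$ and all classes of VC dimension $d$,*
$$\sup m^{\rm pr}_{\mathcal H}-m_1\asymp\frac d{\varepsilon^2}\ln\frac{\ln(1/\delta)}d.$$

Finally, we connect the high-confidence regime with Theorem B. For $y\in[0,1]$ and $z\ge0$, let
$$J(y,z):=y\ln\frac y{\Phi(-z)}+(1-y)\ln\frac{1-y}{\Phi(z)}.$$
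For $\theta\ge1$ and $\ell\ge0$, let
$$G(\theta):=\sup_{y,z}\,[y^2z^2-2\theta J(y,z)],\qquad\Psi(\ell):=\inf_{\theta\ge1}\,[2\theta\ell+G(\theta)],\qquad\kappa:=G(1).\tag{2.6}$$

**Theorem 2.6.** *If $\varepsilon\to0$, $d\to\infty$, $\delta\le1/2$ and $d^{-1}\ln(1/\delta)\to\ell\in[0,\infty)$, then*
$$m_d(\varepsilon,\delta)\sim\Psi(\ell)\,d/\varepsilon^2.$$
*The function $\Psi$ is continuous and concave, and*
$$\Psi(0)=c_\infty^2<\kappa=\lim_{\varepsilon\to0}2\ln K(\varepsilon).$$
*There is $\ell_*\in(0,\infty)$ such that $\Psi(\ell)<\kappa+2\ell$ for $\ell<\ell_*$ and $\Psi(\ell)=\kappa+2\ell$ for $\ell\ge\ell_*$.*

**Remark 2.7.** Numerical maximization, which is not used in the proofs, gives $\kappa\approx0.0323$ and $\ell_*\approx0.002$, whereas $c_\infty^2\approx0.0289$. Beyond the transition at $\ell_*$, the exact asymptotic lower bound is therefore a literal sum:
$$m_d(\varepsilon,\delta)\sim\frac{\kappa d+2\ln(1/\delta)}{\varepsilon^2}.$$
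For fixed $\delta$, the asymptotically best replacement for $41.3$ in Theorem B is $c_\infty^{-2}\approx34.6$.

**Remark 2.8.** The exact constants above concern the least value over classes. We do not determine the best $C$ in Theorem 2.1. The algorithm (2.2) uses $\varepsilon$, and no claim is made about its running time.

## 3. Proofs

For $B\subseteq\mathcal X$, let $N(B):=\#\{i:X_i\in B\}$ and $p(B):=\mathsf P(X\in B)$. The proof of Theorem 2.1 starts from a deterministic bound on the minimum of (2.2).

**Lemma 3.1.** *Let $\gamma:=\varepsilon/12$. For every sample and every $B\subseteq\mathcal X$, there are $g\in\mathcal G$ and $A\subseteq B$ with $|A|\le k$ such that*
$$M(g)-M(h)-3\gamma\operatorname{agr}(g,h)\le\gamma\big(N(A)-\tfrac12N(B)\big)\quad\text{for all }h\in\mathcal H.$$

*Proof.* If $N(B)=0$, take an empirical risk minimizer. Otherwise let $A$ consist of the $k$ most frequent points of $B$, or of all of $B$ if $|B|\le k$. Each point of $B':=B\setminus A$ then occurs at most $N(B)/k$ times. Let $\operatorname{agr}'$ and $\operatorname{dis}'$ count agreements and disagreements on the observations in $B'$.

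Choose $h_1,h_2\in\mathcal H$ minimizing $M(h_1)+M(h_2)-\gamma\operatorname{dis}'(h_1,h_2)$. Put
$$\bar a(h):=\tfrac12[\operatorname{agr}'(h_1,h)+\operatorname{agr}'(h_2,h)],$$
and note that $\operatorname{dis}'(h_1,h_2)\le2\bar a(h)$. Comparing $(h_1,h_2)$ with $(h,h_2)$ and with $(h_1,h)$, and averaging, gives
$$\tfrac12[M(h_1)+M(h_2)]-M(h)\le\gamma[\operatorname{dis}'(h_1,h_2)-N(B')+\bar a(h)]\le\gamma[3\bar a(h)-N(B')].\tag{3.1}$$

Scan $\mathcal X$ in order, closing an interval as soon as it holds at least $N(B)/k$ observations from $B'$. This yields at most $k+1$ intervals $I_j$, with $n_j:=N(I_j\cap B')\le2N(B)/k$. For signs $\sigma_j$, let $g_\sigma\in\mathcal G$ equal $h_1$ on $I_j$ if $\sigma_j=1$, and $h_2$ otherwise. With $w:=(h_1-h_2)/2$,
$$\operatorname{agr}'(g_\sigma,h)-\bar a(h)=\frac12\sum_j\sigma_j\sum_{i:X_i\in I_j\cap B'}w(X_i)h(X_i).\tag{3.2}$$

For uniformly random signs, Dudley's entropy integral and Haussler's bound (recalled in Appendix B) give the standard estimate
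$$\mathsf E\max_{h\in\mathcal H}\Big|\sum_j\sigma_j\alpha_jh(x_j)\Big|\le C\Big(d\sum_j\alpha_j^2\Big)^{1/2}$$
for all points $x_j$ and reals $\alpha_j$. The inner sum in (3.2) is $n_j$ times the mean of $wh$ at a randomly chosen observation in $I_j\cap B'$. So, by Jensen's inequality, the maximum over $h$ of the modulus of (3.2) has expectation at most $CN(B)\sqrt{2d/k}$. This is at most $N(B)/6$ if $C_1$ is large.

Fix $\sigma$ for which this maximum is at most $N(B)/6$. The same bound holds for $-\sigma$. Since $M(g_\sigma)+M(g_{-\sigma})=M(h_1)+M(h_2)$, one of these two functions, say $g$, has $M(g)\le\frac12[M(h_1)+M(h_2)]$. Now substitute $\bar a(h)\le\operatorname{agr}(g,h)+N(B)/6$ in (3.1). ∎

### Proof of Theorem 2.1

By (2.1) we may assume $t\ge1$. Fix $D$ and a best hypothesis $h^*\in\mathcal H$.

*Step 1: heavy and light points.* List the masses of the points as $p_1\ge p_2\ge\cdots$, continued by zeros, and let $v_i:=\sum_{l>i}p_l$. Let $j\ge0$ be the least index with
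$$p_{j+1}\le\frac{v_j}{13k}+\frac1{t^2},$$
and let $B$ be the complement of the first $j$ points. Then
$$p(A)\le p(B)/13+k/t^2\quad\text{if }A\subseteq B,\ |A|\le k.\tag{3.3}$$
For $i\le j$ we have $t^2p_i>1$. Hence $t^2v_{i-1}\ge j-i+1$, and so $t^2p_i\ge(j-i+1)/(13k)$. For every $c>0$ it follows that
$$\sum_{S\subseteq\mathcal X\setminus B}e^{-ct^2p(S)}=\prod_{i\le j}(1+e^{-ct^2p_i})\le e^{13k/c}.\tag{3.4}$$

*Step 2: exponential moments.* Let
$$\xi_g(x,y):=\mathrm I\{g(x)\ne y\}-\mathrm I\{h^*(x)\ne y\},$$
so that $\mathsf E\xi_g=\Delta(g,D)$. Put $\lambda:=\operatorname{artanh}\varepsilon$ and $\iota:=\varepsilon\lambda/2$. Then $\varepsilon^2/2\le\iota\le0.55\varepsilon^2$, and comparison of power series gives $\iota\le\ln(1/s)$. Therefore
$$e^{-\lambda\xi+\iota\mathrm I\{\xi=0\}}\le(1-\varepsilon\xi)/s\quad\text{for }\xi\in\{-1,0,1\}.\tag{3.5}$$
For $g\in\mathcal G$ and $A\subseteq B$ with $|A|\le k$, define
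$$f_{g,A}:=-\lambda\xi_g+\iota\big(\tfrac12\mathrm I\{\xi_g=0\}-\tfrac1{12}\mathrm I_B+\tfrac16\mathrm I_A\big).$$
Since $\iota=6\gamma\lambda$, Lemma 3.1 and the definition of $\hat g$ show that $\sum_if_{\hat g,A}(Z_i)\ge0$ for some such $A$.

For $S\subseteq\mathcal X\setminus B$, let $\mathcal F_S$ consist of the $f_{g,A}$ for which $\Delta(g,D)\ge\varepsilon$ and $\{x\notin B:g(x)=h^*(x)\}=S$. Discarding empty families, put $\zeta_S:=\max_{f\in\mathcal F_S}\sum_if(Z_i)$. Then
$$\mathsf P(\Delta(\hat g,D)\ge\varepsilon)\le\sum_S\mathsf P(\zeta_S\ge0).\tag{3.6}$$

Fix $S$, let $W:=S\cup B$, and take $f=f_{g,A}\in\mathcal F_S$. By (3.5), $se^f\le(1-\varepsilon\xi_g)e^{-\iota\psi}$, where
$$\psi:=\tfrac12\mathrm I\{\xi_g=0\}+\tfrac1{12}\mathrm I_B-\tfrac16\mathrm I_A.$$
The function $\psi$ vanishes off $W$, is at least $\frac1{12}$ on $W\setminus A$, and is at least $-\frac1{12}$ on $A$. As $\iota<0.14$, this gives $e^{-\iota\psi}\le1-\frac\iota{13}\mathrm I_W+\frac\iota6\mathrm I_A$. Using $\frac12\le1-\varepsilon\xi_g\le\frac32$ and then (3.3), we get
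$$s\,\mathsf Ee^f\le1-\varepsilon\mathsf E\xi_g-\frac\iota{26}p(W)+\frac\iota4p(A)\le s^2-\varepsilon(\mathsf E\xi_g-\varepsilon)-\frac\iota{52}p(W)+\frac{\iota k}{4t^2}.$$
Let $\Gamma\ge0$ be the least value of $\mathsf E\xi_g-\varepsilon$ over $\mathcal F_S$. Then
$$(\mathsf Ee^f)^m\le s^m\exp\{k-m\varepsilon\Gamma-t^2p(W)/104\}.$$

The functions in $\mathcal F_S$ coincide outside $B\times\mathcal Y$. The value of $f_{g,A}$ at a given $(x,y)$ is determined by $h_1(x)$, $h_2(x)$, membership of $x$ in the union of intervals, and membership of $x$ in $A$. The four classes involved have VC dimensions at most $d$, $d$, $2k+2$ and $k$. Covering each at radius $\eta/8$ by Haussler's bound verifies the hypothesis of Lemma B.1 with $r=Cd$. Moreover,
$$(2+m\lambda^2p(B)/r)^{Cr}\le C^de^{t^2p(B)/208}.$$
Thus Lemma B.1 yields
$$\mathsf Ee^{\zeta_S}\le C^ds^m\exp\{-m\varepsilon\Gamma-t^2p(W)/208\}.\tag{3.7}$$

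*Step 3: the factor $1/t$.* We claim that
$$\mathsf P(\zeta_S\ge0)\le C^dt^{-1}s^me^{-t^2p(W)/416}.\tag{3.8}$$
If $p(W)>1/16$, this follows from (3.7) and Markov's inequality.

Otherwise, let $\beta:=\mathsf E[Yh^*(X)\mid X\notin W]$. Off $W$ we have $\xi_g=yh^*(x)$, so that
$$|\mathsf E\xi_g-(1-p(W))\beta|\le p(W).$$
As $\mathsf E\xi_g>0$, this forces $\beta\ge-1/15$. If $\beta>3/4$, then $\Gamma\ge1/8$, so $m\varepsilon\Gamma\ge t^2/4$, and (3.8) again follows from (3.7).

It remains to treat $|\beta|\le3/4$. Let $N:=N(\mathcal X\setminus W)$. First,
$$\mathsf P(N<m/2)\le2^mp(W)^{m/2}\le2^{-m}\le s^me^{-2t^2},$$
which is within the bound (3.8). Next, condition on the set of indices with $X_i\in W$ and on the corresponding observations, and suppose that $N\ge m/2$. Then $\zeta_S$ is a constant minus $\lambda$ times a sum of $N$ independent signs with mean $\beta$.

After tilting by $e^{\zeta_S}$, these signs remain independent, and each takes both values with probability at least $c$. Their sum therefore has all point probabilities at most $C/\sqrt m$. The values of $\zeta_S$ are $2\lambda$ apart. So, conditionally,
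$$\mathsf P(\zeta_S\ge0)\le\mathsf Ee^{\zeta_S}\cdot\frac C{\sqrt m}\sum_{l\ge0}e^{-2\lambda l}\le\frac Ct\,\mathsf Ee^{\zeta_S}.$$
Averaging and applying (3.7) proves (3.8). The theorem follows from (3.6), (3.8), (3.4) and (2.1). ∎

### Proof of Proposition 2.2

Put masses $p_x$ on $d$ shattered points, and let the label at $x$ have mean $\sigma_xb_x$, with $\sigma_x=\pm1$. Then
$$\Delta(g,D)=\sum_xp_xb_x\mathrm I\{g(x)\ne\sigma_x\}.$$
For voting, this has the law of the sum in (2.3), whatever $\sigma$ is.

Now draw $\sigma$ uniformly. Given the sample and the internal randomness of an algorithm, the $\sigma_x$ are independent, and the majority label at $x$ is a posterior mode. So the error indicators of any algorithm are conditionally independent, with means at least those for voting. The event $\{\Delta\ge\varepsilon\}$ is increasing in these indicators. Hence its probability, averaged over $\sigma$, is smallest for voting. Taking the supremum over $p,b$ proves all the assertions. ∎

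### Proof of Theorem 2.3

Write $K=K(\varepsilon)$ and $n:=m/s$.

*Upper bounds.* Since $T_d$ is nonincreasing in $m$, and in view of (2.1), it suffices to consider odd $m$. Fix $p,b$ in (2.3), and put
$$u_x:=np_x,\qquad w_x:=u_xb_x\varepsilon/s,\qquad\Xi:=\sum_xw_x\eta_x-n\varepsilon^2/s.$$
The event in (2.3) is $\{\Xi\ge0\}$.

For $0\le\beta\le\frac12$, $w\ge0$ and $|\omega|\le1$, expanding the squared modulus gives
$$|1-\beta+\beta e^{(1+i\omega)w}|\le1+\big(e^w-1-\tfrac12(1-\cos\omega w)\big)\beta,$$
and the coefficient of $\beta$ is nonnegative. Condition on $(N_x)$, use this inequality, and apply Lemma A.2. Because $n-m-n\varepsilon^2/s=-n(1/s-1)$, the result is
$$|\mathsf Ee^{(1+i\omega)\Xi}|\le s^m\prod_xF_x(\omega),\tag{3.9}$$
where
$$F_x(\omega):=F_\varepsilon(u_x,b_x)-\tfrac12(1-\cos\omega w_x)\,q(u_x,b_x)\,e^{-u_x(1/s-1)}.$$
The case $\omega=0$ proves the first assertion of the theorem.

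There are universal $\omega_0\in(0,1]$ and $c>0$ such that, for $|\omega|\le\omega_0$,
$$\max(1,F_x(\omega))\le Ke^{-c\omega^2}.$$
Indeed, this follows from Lemma A.3(c) if $F_\varepsilon(u_x,b_x)\ge1.0005$, and from $K\ge1.001$ otherwise.

Call $x$ heavy if $u_x\varepsilon^2\ge C_0$, where $C_0$ is so large that Lemma A.3(a) gives $F_\varepsilon(u_x,b_x)\le\frac12$. If $t^2\ge2C_0d$, the heavy points contribute at least $t^2/2$ to $\sum_xu_x\varepsilon^2$. If there are $j$ of them, one has $u_x\varepsilon^2\ge t^2/(2j)$. By Lemma A.3(a), the product of the heavy factors is then at most $2^{1-j}C\sqrt j/t\le C/t$. Thus the right side of (3.9) is at most $Ct^{-1}s^mK^de^{-cd\omega^2}$.

We finish with the usual Esseen smoothing argument. The Fejér kernel is nonnegative, and it is bounded away from zero on $[0,1]$. So
$$e^{-y}\mathrm I\{y\ge0\}\le C\sum_{l\ge0}e^{-l}\int_{-\omega_0}^{\omega_0}(1-|\omega|/\omega_0)e^{i\omega(y-l)}\,d\omega.$$
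Hence
$$\mathsf P(\Xi\ge0)\le C\int_{-\omega_0}^{\omega_0}|\mathsf Ee^{(1+i\omega)\Xi}|\,d\omega\le\frac{Cs^mK^d}{t\sqrt d}.$$

*Lower bound.* We may assume $d\ge2$. Let $(u,b)$ maximize $F_\varepsilon$, and put $w:=ub\varepsilon/s$. By Lemma A.3, $u\le C/\varepsilon^2$ and $w\le C$. Give each of $d-1$ light points mass $u/n$ and bias $b$. The remaining point has mass $u_0/n$, where $u_0:=n-(d-1)u\ge m/2$. Its bias $b_0$ is chosen below.

Let $N'$ and $U$ be the sums of the $N_x$ and of the $\eta_x$ over the light points. Let $\mathsf E'$ refer to the model in which the light counts are independent Poisson variables of mean $u$. Let $\tilde{\mathsf P}$ be its tilt by $e^{wU}$, whose normalizing constant is $(Ke^{u(1/s-1)})^{d-1}$.

Under $\tilde{\mathsf P}$, the variable $U$ is binomial, and $\tilde{\mathsf E}|N_x-u|\le e^w\sqrt u\le C/\varepsilon$. By the inequalities of Chebyshev and Markov and the pigeonhole principle, there is an integer $j\in[0,d-1]$ such that
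$$\tilde{\mathsf P}(\mathcal E)\ge c/\sqrt d,\qquad\mathcal E:=\{U=j,\ |N'-(d-1)u|\le Cd/\varepsilon\}.$$
On $\mathcal E$ we have $N'\le m/2$.

Define $b_0$ by $u_0b_0+jub=n\varepsilon$, and let $\rho_0:=\sqrt{1-b_0^2}$. Then
$$|b_0-\varepsilon|=\frac{|(d-1)u\varepsilon-jub|}{u_0}\le\frac{Cd}{m\varepsilon}\le\frac\varepsilon2.$$
On $\mathcal E$, an error at the heavy point makes the excess risk equal to $\varepsilon$. Write $\pi_\mu(l):=e^{-\mu}\mu^l/l!$. The multinomial law is the Poisson product law conditioned on its sum, so
$$T_d(m,\varepsilon)\ge\mathsf E'\Big[\mathrm I_{\mathcal E}\operatorname{bayes}(m-N',b_0)\frac{\pi_{u_0}(m-N')}{\pi_n(m)}\Big].$$
By Lemma A.1(b), this is at least
$$\frac{cs^m}t\,e^{n-m-u_0(1-\rho_0)}\,\mathsf E'\Big[\mathrm I_{\mathcal E}\frac{\pi_{u_0\rho_0}(m-N')}{\pi_m(m)}\Big].$$

On $\mathcal E$,
$$m-N'-u_0\rho_0=(d-1)us-N'+u_0(s-\rho_0)=O(d/\varepsilon).$$
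Also $\pi_\mu(l)\ge\pi_l(l)e^{-(l-\mu)^2/\mu}$, and $\pi_l(l)$ decreases in $l$. So the last ratio of Poisson probabilities is at least $e^{-Cd^2/t^2}$. Undoing the tilt, we obtain
$$T_d(m,\varepsilon)\ge\frac{cs^mK^{d-1}}{t\sqrt d}\,e^{-Cd^2/t^2}\exp\{n-m-u_0(1-\rho_0)+(n-u_0)(1/s-1)-wj\}.$$
By the definition of $b_0$, the expression in braces equals
$$-\frac{u_0}s(1-b_0\varepsilon-\rho_0s)=-\frac{u_0}{2s}\big[(b_0-\varepsilon)^2+(\rho_0-s)^2\big]\ge-\frac{Cd^2}{t^2}.$$
Together with (2.1) and $K\le3/2$, this completes the proof. ∎

### Proof of Theorem 2.4

(i) Use the notation of the proof of Theorem 2.1, and consider the functions $f=-\lambda\xi_h$ with $h\in\mathcal H$ and $\Delta(h,D)\ge\varepsilon$. By (3.5), $\mathsf Ee^f\le s$. If an empirical risk minimizer fails, then $\sum_if(Z_i)\ge0$ for one of them. By Lemma B.1, this has probability at most $(2+t^2/d)^{Cd}s^m$. Now use (2.1) and $1+t^2\le(1+t^2/d)^d$.

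(ii) *The class.* It suffices to treat $d=2r+1$. For even $d$, reserve one more point, allow both labels there, and give it mass zero. Fix $x_0\in\mathcal X$, let $h_S$ equal $-1$ on $S$ and $1$ elsewhere, and put
$$\mathcal H:=\{\pm h_S:\ S\subseteq\mathcal X\setminus\{x_0\},\ |S|\le r\}.$$
Every labeling of $2r+1$ points has a minority of size at most $r$, while a balanced labeling of $2r+2$ points does not. So the VC dimension is $2r+1$.

*The distributions.* For a small universal $c_1>0$, let
$$\tau_0:=c_1\ln(t^2/d),\qquad n:=\Big\lceil\frac{t^2}{2r\tau_0}\Big\rceil,\qquad p:=\frac1{2rn},\qquad\tau:=t^2p,\qquad b:=\frac\varepsilon{1-1/n}.$$
For large $t^2/d$ we have $1\le\tau_0/2\le\tau\le\tau_0$, $n\ge\sqrt{t^2/d}$, $rn+2\le m$ and $b\le0.55$.

Give $x_0$ mass $1/2$. Give mass $p$ to each of $rn$ other points, arranged in $r$ rows of length $n$. Choose a uniform sign $\sigma$, and form $S$ by choosing one point uniformly and independently from each row. Let the label have mean $\sigma b$ off $S$ and $-\frac32\sigma b$ on $S$.

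The best hypothesis is $\sigma h_S$. Any hypothesis $-\sigma h_{S'}$ differs from it off $S\cup S'$, and so has excess risk at least $b(1-1/n)=\varepsilon$. Thus a successful proper algorithm identifies $\sigma$, and
$$T^{\rm pr}_{\mathcal H}(m,\varepsilon)\ge\tfrac12\mathsf E\min(\Lambda_1,\Lambda_{-1}).$$
Here and below, $\mathsf E$ and $\mathsf P$ refer to the same marginal with independent fair labels, and $\Lambda_\sigma$ is the likelihood ratio averaged over $S$.

Put $\phi(y):=(1-\frac32by)/(1+by)$ and $\Pi_x:=\prod_{i:X_i=x}\phi(\sigma Y_i)$. Let $R_{\sigma j}$ be the average of $\Pi_x$ over row $j$. With $V:=\sum_iY_i$,
$$\Lambda_\sigma=(1-b^2)^{m/2}e^{\sigma V\operatorname{artanh}b}\prod_{j=1}^rR_{\sigma j}.$$

*The row averages.* We have $\mathsf E\phi=1+\alpha$ with $\alpha:=\frac{5b^2}{2(1-b^2)}$. Also $\mathsf E\phi^2\le1+C\varepsilon^2$, $|\ln\phi|\le C\varepsilon$ and $|\mathsf E\ln\phi|\le C\varepsilon^2$. Therefore $\mu:=\mathsf E\Pi_x=(1+p\alpha)^m\ge1$ and, for $x\ne x'$,
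$$\mathsf E\Pi_x^2\le e^{C\tau},\qquad\mathsf E\Pi_x\Pi_{x'}=(1+2p\alpha)^m\le\mu^2,\qquad\mathsf E\ln^2\Pi_x\le C\tau^2.$$
Chebyshev's inequality gives $\mathsf P(R_{\sigma j}<\mu/2)\le4e^{C\tau}/n$. By Jensen's inequality, $(\ln(\mu/R_{\sigma j}))_+$ is at most $\ln\mu$ plus the row average of $|\ln\Pi_x|$. Its $L^2$ norm is thus at most $C\tau$. By the Cauchy–Schwarz inequality,
$$\mathsf E(\ln(\mu/R_{\sigma j}))_+\le\ln2+C\tau e^{C\tau}/\sqrt n\le C,$$
provided that $c_1$ is small enough.

Let $V':=\sum_{i:X_i\ne x_0}Y_i$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ all of the following hold:
$$\min_\sigma\prod_jR_{\sigma j}\ge\mu^re^{-Cr},\qquad|V'|\le3\sqrt m,\qquad N(\{x_0\})\ge m/4.$$
These events do not involve the labels at $x_0$. On their intersection, given all the other data, the local limit theorem for those labels gives $\mathsf P(|V|\le1/\varepsilon)\ge c/t$. Hence
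$$T^{\rm pr}_{\mathcal H}(m,\varepsilon)\ge ct^{-1}(1-b^2)^{m/2}\mu^re^{-Cr}.$$

*The exponent.* We have
$$\frac m2\ln\frac{1-\varepsilon^2}{1-b^2}\le\frac{mb^2}{n(1-b^2)}=\frac{0.4\,m\alpha}n,\qquad r\ln\mu\ge0.9\,rmp\alpha=\frac{0.45\,m\alpha}n.$$
The difference of the two right sides is at least $t^2/(8n)=r\tau/4$. So $T^{\rm pr}_{\mathcal H}\ge ct^{-1}s^me^{r\tau/4-Cr}$, which proves (ii) for large $t^2/d$. ∎

### Proof of Corollary 2.5

By (2.1), for integers $m,j\ge0$,
$$ce^{-Cj\varepsilon^2}\le\frac{\operatorname{bayes}(m+j,\varepsilon)}{\operatorname{bayes}(m,\varepsilon)}\le Ce^{-j\varepsilon^2/2}.\tag{3.10}$$
The upper bound in (i) follows from this and Theorem 2.1.

For the lower bound, take $m=m_{\mathcal H}$. We first show that $t^2>d/256$. Otherwise, take uniform $p$ and $b_x=8\varepsilon$ in (2.3). The sum there is at most $8\varepsilon$. By Lemma A.1(a), its mean is at least $4\varepsilon(1-8t/\sqrt d)\ge2\varepsilon$. It therefore reaches $\varepsilon$ with probability at least $1/8>\delta$, a contradiction.

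Now apply Proposition 2.2 and (2.5) to $d':=\lfloor c_2d\rfloor$ points, with $c_2$ a small universal constant. We may assume $d'\ge1$, since the claim is trivial for bounded $d$. As $K\ge1.001$, we obtain
$$\operatorname{bayes}(m_1-1,\varepsilon)>\delta\ge T_{d'}(m,\varepsilon)\ge ce^{cd}\operatorname{bayes}(m,\varepsilon).$$
By (3.10), $(m-m_1+1)\varepsilon^2\ge cd-C$, which proves (i).

Suppose now that $\ln(1/\delta)\ge Cd$. By (2.1) and Theorem 2.4(i), $t^2\asymp\ln(1/\delta)$ at each of the sample sizes $m_1$, $m_d$, $m^{\rm pr}_{\mathcal H}$ and at their predecessors. In case (ii), (2.1) and (2.5) then give
$$K^dd^{-1/2}s^{m_d}\asymp\delta\sqrt{\ln(1/\delta)}\asymp s^{m_1},$$
and we take logarithms. For the upper bound in (iii), apply Theorem 2.4(i) at $m^{\rm pr}_{\mathcal H}-1$. For the lower bound, apply Theorem 2.4(ii) at $m^{\rm pr}_{\mathcal H}$ with $|\mathcal X|\ge C\ln(1/\delta)/\varepsilon^2$. In both cases conclude by (3.10). ∎

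### Proof of Theorem 2.6

*The limiting constants.* The variational formula for relative entropy gives
$$\ln[1+(e^{az}-1)\Phi(-z)]=\max_y\,[ayz-J(y,z)].$$
Maximizing over $a$, we find
$$\frac{G(\theta)}{2\theta}=\sup_{a,z\ge0}\Big\{\ln[1+(e^{az}-1)\Phi(-z)]-\frac{\theta a^2}2\Big\}.\tag{3.11}$$
Let $z_*$ maximize $z\Phi(-z)$. Taking $z=z_*$ and $y=\Phi(-z_*)$ shows that $G(\theta)\ge c_\infty^2$. The inequality is strict, because the derivative in $y$ is positive there.

Since $\Phi(-z)\le\frac12e^{-z^2/2}$, the expression in braces is at most $\ln(e^{-a^2/2}+\frac12e^{-(a-z)^2/2})$. So the supremum is attained, with $a\le2$. For such $a$, the logarithm in (3.11) is at most $c_\infty a+Ca^2$. It follows that $G(\theta)\to c_\infty^2$ as $\theta\to\infty$, whence $\Psi(0)=c_\infty^2<\kappa$.

The function $\Psi(\ell)-2\ell$ is an infimum of nondecreasing affine functions. It is therefore concave, nondecreasing and continuous on $[0,\infty)$, and it is at most $\kappa$. If $(y,z)$ attains $G(1)$ and $\ell\ge J(y,z)$, then for all $\theta\ge1$
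$$2\theta\ell+G(\theta)\ge y^2z^2+2\theta(\ell-J(y,z))\ge\kappa+2\ell.$$
This proves the existence of $\ell_*$.

Next, let
$$K_\theta(\varepsilon):=\sup_{u,b}e^{-(\theta-1)u(1/s-1)}F_\varepsilon(u,b),$$
and use the variables $a=\varepsilon\sqrt u$, $z=b\sqrt u$. By the central limit theorem, $q(u,b)\to\Phi(-z)$ as $\varepsilon\to0$, uniformly on compact subsets of $\{a>0,\ z\ge0\}$. Large $a$ may be ignored by Lemma A.3(a). For bounded $a$, (A.2) gives $F_\varepsilon\le1+\frac12(e^{2az}-1)e^{-z^2/2}$, and this bound is close to $1$ if $a$ is small or $z$ is large. So (3.11) yields
$$\ln K_\theta(\varepsilon)\to G(\theta)/(2\theta).$$
In particular, $2\ln K(\varepsilon)\to\kappa$.

*Upper bound on $m_d$.* Let $m$ be odd. Use (3.9) with $\omega=0$ and with $\varepsilon':=\varepsilon/\theta$ in place of $\varepsilon$, and denote the corresponding parameters by $s'$ and $n'$. Markov's inequality gives
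$$T_d(m,\varepsilon)\le(s')^me^{-(\theta-1)n'(1-s')}K_\theta(\varepsilon')^d\le e^{-t^2/(2\theta)}K_\theta(\varepsilon')^d.$$
Hence $\limsup\varepsilon^2m_d/d\le2\theta\ell+G(\theta)$ for each $\theta\ge1$.

*Lower bound on $m_d$.* Consider finite families $(\alpha_i,y_i,z_i)$, with $\alpha_i>0$ and $\sum_i\alpha_i=1$, together with a number $h\ge0$. Let $\tilde\Psi(\ell)$ be the supremum of
$$A:=\sum_i\alpha_iy_i^2z_i^2+2h\qquad\text{subject to}\qquad\sum_i\alpha_iJ(y_i,z_i)+h\le\ell.$$
This function is concave and at most $\kappa+2\ell$, and $\tilde\Psi(\ell)-2\ell$ is nondecreasing. At $\ell>0$ it thus has a supergradient $2\theta\ge2$. For all $y,z$,
$$y^2z^2\le\tilde\Psi(J(y,z))\le\tilde\Psi(\ell)+2\theta(J(y,z)-\ell),$$
which shows that $\Psi(\ell)\le\tilde\Psi(\ell)$.

Let $0<\ell'<\ell$, and fix a family with $A>0$ that is feasible for $\ell'$. We describe a distribution by intensities, which are proportional to the masses. For each $i$ with $y_iz_i>0$, take $\lfloor\alpha_i(d-1)\rfloor$ points of intensity $y_i^2z_i^2/\varepsilon^2$ and bias $\varepsilon/y_i$. If $h>0$, add one point of intensity $2hd/\varepsilon^2$ and bias $\varepsilon$. The total intensity is $n\sim Ad/\varepsilon^2$.

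Voting has excess risk at least $\varepsilon$ if it errs at the added point and at a fraction at least $y_i$ of each group $i$. With a Poisson($n$) sample size, the errors are independent. Their probabilities tend to $\Phi(-z_i)$ in group $i$. At the added point the probability is at least $e^{-hd-o(d)}$, by Lemma A.1. By Stirling's formula, voting therefore fails with probability at least $e^{-\ell'd-o(d)}$.

The failure probability of voting is nonincreasing in the sample size, by its representation in Proposition 2.2 and Lemma A.1(a). For fixed $\gamma\in(0,1)$, the Poisson lower tail bound then gives
$$T_d(\lfloor(1-\gamma)n\rfloor,\varepsilon)\ge e^{-\ell'd-o(d)}-e^{-\gamma^2n/2}>\delta$$
eventually, because $n/d\to\infty$. So $\liminf\varepsilon^2m_d/d\ge\Psi(\ell')$, and we let $\ell'\uparrow\ell$.

If $\ell=0$, use one group with $z=z_*$, $y<\Phi(-z_*)$ and $h=0$. The failure probability now tends to $1$ by the law of large numbers. Letting $y\uparrow\Phi(-z_*)$ finishes the proof. ∎

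## Appendix A. Identities and inequalities for the function bayes

Here $\rho:=\sqrt{1-b^2}$ and $0^0:=1$.

**Lemma A.1.** *Let $k\ge0$ be an integer and $b\in[0,1]$.*

*(a) The function $\operatorname{bayes}(k,b)$ is nonincreasing in $k$ and is at least $\frac12(1-b\sqrt k)$.*

*(b) One has $\operatorname{bayes}(k,b)\le\frac12\rho^k\min\{1,3/(b\sqrt{k+1})\}$. If $b\le3/4$, then also $\operatorname{bayes}(k,b)\ge c\rho^k/(1+b\sqrt k)$.*

*(c) The sequence $k\mapsto\operatorname{bayes}(k,b)$ is the moment sequence of a positive measure on $[-1,1]$.*

*Proof.* Part (a) is in [10]. The rest is trivial for $b=1$. For $b<1$, let $\lambda:=\operatorname{artanh}b$. The Bayes error is half the sum, over all sign sequences, of the smaller of the two likelihoods. Thus
$$\operatorname{bayes}(k,b)=\tfrac12\rho^k\,\mathsf Ee^{-\lambda|V_k^0|}=\tfrac12\,\mathsf E(\rho\cos\lambda\Theta)^k,\tag{A.1}$$
where $\Theta$ is standard Cauchy. The second equality uses $e^{-\lambda|j|}=\mathsf Ee^{i\lambda j\Theta}$, and it proves (c).

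The upper bound in (b) follows from $\mathsf P(V_k^0=j)\le(k+1)^{-1/2}$ and $\sum_{j\in\mathbb Z}e^{-\lambda|j|}\le3/b$. The lower bound follows from $\lambda\le2b$ and $\mathsf P(|V_k^0|\le1/b)\ge c/(1+b\sqrt k)$. ∎

For Poisson $N$ with mean $\mu$, one has $\mathsf E(N+1)^{-1/2}\le\mu^{-1/2}$. So averaging (b) gives
$$q(u,b)\le\tfrac12e^{-u(1-\rho)}\min\{1,3/(b\sqrt{u\rho})\}\le\tfrac12e^{-ub^2/2}.\tag{A.2}$$

Part (c) allows us to pass to Poisson counts without the customary loss of a factor $\sqrt m$.

**Lemma A.2.** *Let $(N_x)$ be multinomial with parameters $m,p$, where $m$ is odd. For all $n>0$ and $\alpha_x\ge0$,*
$$\mathsf E\prod_x\big(1+\alpha_x\operatorname{bayes}(N_x,b_x)\big)\le(m/n)^me^{n-m}\prod_x\big(1+\alpha_xq(np_x,b_x)\big).$$

*Proof.* By Lemma A.1(c), $1+\alpha_x\operatorname{bayes}(k,b_x)=\int r^k\mu_x(dr)$ for a positive measure $\mu_x$. By the multinomial theorem, the left side equals $\int(\sum_xp_xr_x)^m\prod_x\mu_x(dr_x)$. Since $m$ is odd, $y^m\le(m/n)^me^{ny-m}$ for all real $y$. It remains to note that
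$$\int e^{np_xr}\mu_x(dr)=e^{np_x}\big(1+\alpha_xq(np_x,b_x)\big).\qquad∎$$

**Lemma A.3.** *Let $a:=\varepsilon\sqrt u$ and $w:=ub\varepsilon/s$.*

*(a) $F_\varepsilon(u,b)\le\min(3/2,\,C/a)$.*

*(b) The maximum $K(\varepsilon)$ is attained and is at least $1.001$.*

*(c) If $F_\varepsilon(u,b)\ge1.0005$, then $a\le C$, $c\le w\le C$ and $q(u,b)\ge c$.*

*Proof.* We have $\varepsilon^2/2\le1/s-1\le0.62\varepsilon^2$ and $1-b\varepsilon-\rho s\ge(b-\varepsilon)^2/2$. So (A.2) gives
$$F_\varepsilon(u,b)\le e^{-a^2/2}+\tfrac12e^{-u(b-\varepsilon)^2/2}\min\{1,3/(b\sqrt{u\rho})\}.$$
If $|b-\varepsilon|\ge\varepsilon/2$, the second term is at most $e^{-a^2/8}$. Otherwise $\varepsilon/2\le b\le3/4$, and it is at most $C/a$. This proves (a), and hence attainment.

For $u=1/(64\varepsilon^2)$ and $b=2\varepsilon$, Lemma A.1(a) gives $q\ge3/8$. So $F_\varepsilon\ge e^{-0.62/64}(1+3/256)>1.001$, proving (b).

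In (c), part (a) gives $a\le C$. Also $(e^w-1)q\ge0.0005$, so that $w\ge c$. With $z:=b\sqrt u$ we have $w\le Cz$ and $q\le e^{-z^2/2}$. This forces $z\le C$, whence $w\le C$ and $q\ge c$. ∎

## Appendix B. A maximal inequality for products

We use three published results. In (II) and (III), $\mathcal F$ is a finite family of functions, the $Z_i$ are independent with law $Q$, and
$$\zeta:=\max_{f\in\mathcal F}\sum_{i=1}^m\big(f(Z_i)-\mathsf E_Qf\big).$$

**(I)** (Haussler [8].) Under any probability measure, a class of sets of VC dimension $d$ is covered by at most $e(d+1)(2e/\eta)^d$ balls of radius $\eta\in(0,1]$ in the symmetric difference metric.

**(II)** ([6, Corollary 5.1].) Let $\mathcal F$ have envelope $E$, and let $\max_f\mathsf E_Qf^2\le\sigma^2\le\|E\|_{Q,2}^2$. Suppose that, for some $v\ge1$, all probability measures $Q'$ and all $x\in(0,1]$, the family is covered by $(e/x)^v$ balls of radius $x\|E\|_{Q',2}$ in $L^2(Q')$. Then, with $l:=\ln(e\|E\|_{Q,2}/\sigma)$,
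$$\mathsf E\zeta\le C\big(\sqrt{m\sigma^2vl}+\|E\|_\infty vl\big).$$

**(III)** (A consequence of Bousquet's inequality [3].) If $|f|\le4$ and $\mathsf E_Qf^2\le\sigma^2$ for all $f\in\mathcal F$, then $\ln\mathsf Ee^\zeta\le C(\mathsf E\zeta+m\sigma^2)$.

The proof below, a partition followed by a change of measure in each part, follows the treatment of minimax regret under logarithmic loss by Opper and Haussler [12] and by Cesa-Bianchi and Lugosi [5].

**Lemma B.1.** *Let $0<\lambda\le1$ and $r\ge1$. Let $\mathcal F$ be a finite family of functions on a finite set, with $|f|\le2\lambda$, which coincide outside a set $B$. Suppose that, for every probability measure $Q$ and every $\eta\in(0,1]$, the family splits into at most $(e/\eta)^r$ parts within which $Q(f\ne f')\le\eta$. Then, for independent $Z_i$ with law $P$,*
$$\mathsf E\max_{f\in\mathcal F}e^{\sum_{i\le m}f(Z_i)}\le\big(2+m\lambda^2P(B)/r\big)^{Cr}\max_{f\in\mathcal F}(\mathsf E_Pe^f)^m.$$

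*Proof.* We may assume $P(B)>0$. Split $\mathcal F$ using the measure $P(\cdot\mid B)$ and $\eta:=1/(2+m\lambda^2P(B)/r)$. In a given part $\mathcal F'$, choose $f_0$ maximizing $\mathsf E_Pe^f$, and let $dQ:=e^{f_0}dP/\mathsf E_Pe^{f_0}$. By Jensen's inequality, for $f\in\mathcal F'$,
$$\mathsf E_Q(f-f_0)\le\ln\mathsf E_Qe^{f-f_0}\le0.$$
Hence
$$\mathsf E_P\max_{f\in\mathcal F'}e^{\sum_if(Z_i)}\le(\mathsf E_Pe^{f_0})^m\,\mathsf E_Qe^\zeta,$$
where $\zeta$ is formed from the family $\mathcal F'-f_0$.

This family has envelope $E=4\lambda\mathrm I_B$. The hypothesis, applied to $Q'(\cdot\mid B)$ with $\eta=x^2$, gives the covering condition of (II) with $v=2r$. Since $e^{-4}\le dQ/dP\le e^4$, we may take
$$\sigma^2=16\lambda^2Q(B)\min(1,e^8\eta).$$
Then $m\sigma^2\le Cr$ and $l\le\ln(e/\eta)$. By (II) and (III), $\mathsf E_Qe^\zeta\le(e/\eta)^{Cr}$. Summing over the parts and using $\eta\le1/2$ completes the proof. ∎
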